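\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\rep}{rep}
\newcommand{\runoff}{\textsc{DistrictRunoff}}
\newcommand{\pruning}{\textsc{DistrictPruning}}
\newcommand{\lottery}{\textsc{DistrictLottery}}

\title{The Metric Distortion of the Core:\\ Exactly $2k+1$ for $k\ge 8$ Winners, and Constant with Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ voters and a set of candidates lie in an unknown metric space, and that we must elect $k$ candidates from the voters' rankings alone. Each voter's cost is her distance to the nearest winner. The \emph{core distortion} of a rule is the largest factor by which a group of at least $n/k$ voters could reduce its total cost by switching to one candidate of its choice. For $k=1$ this is the usual metric distortion, whose optimal deterministic value is $3$ by a theorem of Gkatzelis, Halpern, and Shah.

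We prove that the optimal deterministic core distortion is exactly $2k+1$ for every $k\ge 8$; the cases $2\le k\le 7$ remain open. Knowing all the distances could lower this value by at most $2$. More generally, for groups of size at least $\gamma n/(k+1)$, we show that the optimal deterministic factor is exactly $(\gamma+1)/(\gamma-1)$ for every $k$ and every $1<\gamma\le 36/35$. Randomization removes the dependence on $k$: one lottery over committees gives each group of at least $n/k$ voters expected cost within a factor $131$ of its best candidate. Our rules run in polynomial time (in expectation, for the lottery), and all rest on a \emph{ranking-districting lemma} that holds for arbitrary preference profiles.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $V$ be a set of $n$ voters and $C$ a set of candidates, located in a metric space with distance function $d$. A voting rule does not see $d$. It sees only how each voter orders the candidates from nearest to farthest. When one candidate is to be elected, the quality of the rule is measured by its \emph{distortion}, the worst-case ratio between the total distance of the voters to the winner and their total distance to the best candidate~\cite{ABEPS}. When a committee $W$ of $k$ candidates is to be elected, each group of $n/k$ voters has a claim to one seat. Such a group $S$ can make the comparison that the whole electorate makes when $k=1$, between $\sum_{i\in S}d(i,W)$ and $\min_{o\in C}\sum_{i\in S}d(i,o)$. We call the worst ratio over all these groups the \emph{core distortion}. We ask: \emph{How well can a committee chosen from rankings serve all the groups that deserve a seat, simultaneously?}

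The name comes from the core of a committee election, which consists of the committees $W$ for which no $n/k$ voters all prefer one outside candidate to every member of $W$. The core may be empty~\cite{JMW}, so it is natural to ask how much a group can gain by leaving. In facility location terms, $k$ facilities are paid for equally by $n$ customers, and no set of customers should be able to save much travel by spending its share on a facility of its own.

For one winner, Gkatzelis, Halpern, and Shah~\cite{GHS} proved that the optimal deterministic distortion is $3$, using their Ranking-Matching Lemma. They ended by asking whether rules of this kind can be used to select committees with core-like guarantees. The total-cost version of the core was later introduced for clustering, with known distances, by Li, Li, Sun, Wang, and Wang~\cite{LLSWW}. No constant factor is possible for a deterministic choice, so attention has turned to larger groups, of size $\theta n/k$ with $\theta>1$. For such groups, Kellerhals and Peters~\cite{KP24} obtain the factor $2\theta/(\theta-1)$ when the distances are known. Kalayci, Kempe, and Kher~\cite{KKK} obtain $1+6.71\,\theta/(\theta-1)$ from rankings alone, as part of a broader guarantee that also covers deviations to several candidates. These works determine the order of growth as the groups shrink toward their quota, but not the optimal factor.

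\subsection{Our Results \& Techniques}\label{sec:results}

Our main tool is the \emph{Ranking-Districting Lemma} of Section~\ref{sec:lemma}. Given any profile and any $s\le n$, it partitions the voters into districts of size at least $s$, each with its own representative. The lemma is stated purely in terms of rankings, and its metric consequence is as follows. If some $s$ voters are within distance $\xi$ of a candidate $o$, then \emph{every} voter in the election finds her own representative as good as $o$, up to an additive $4\xi$. It matters that this holds for every voter, and for the representative of her own district. It lets us create slightly too many districts, remove some representatives, and keep track of exactly who is harmed.

In Section~\ref{sec:det} we create at most $k+4$ districts, and dissolve a smallest one until $k$ remain. This rule, \runoff, has core distortion at most $\max\{2k+1,17\}$, and no deterministic rule does better than $2k+1$. Together with~\cite{GHS}, this gives our main result:
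\begin{center}
\emph{The optimal deterministic core distortion is exactly $2k+1$ for $k=1$ and for all $k\ge 8$.}
\end{center}
A deterministic algorithm that sees the entire metric cannot beat $2k-1$. So for these values of $k$, the loss from using rankings is at most an additive $2$, as it is for a single winner. We have not settled $2\le k\le 7$, where the optimum lies between $2k+1$ and $\min\{4k+3,17\}$.

We then vary the size of the group. No finite factor is possible for groups of size $n/(k+1)$, so we consider groups of size at least $\gamma n/(k+1)$ with $\gamma>1$. A second rule, \pruning, achieves the factor
\[
\max\Bigl\{\frac{\gamma+1}{\gamma-1},\,71\Bigr\}
\]
for every $k$, and for all $\gamma>1$ at once. This is optimal among deterministic rules when $\gamma\le 36/35$. In that range it also improves on the bound of~\cite{KP24}, which uses the distances. This rule may have to remove a constant fraction of the representatives. The difficulty is to do so without removing all those near some cohesive group, which we cannot identify from the rankings.

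Finally, Section~\ref{sec:rand} shows that a randomized rule, \lottery, has core distortion at most $131$ for every $k$, where each group evaluates its expected cost. For a single winner, randomization cannot improve the factor $3$ beyond about $2.11$~\cite{CR}. For committees, it improves the factor from linear in $k$ to constant. We have not optimized the constants $71$ and $131$.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:related} covers further related work, and Section~\ref{sec:disc} lists open questions.

\section{Model}\label{sec:model}

There is a set $V$ of $n$ voters, a finite set $C$ of candidates, and a committee size $k\ge1$. A metric $d$ is defined on $V\cup C$; different voters and candidates may share a location. For a nonempty $W\subseteq C$, let $d(i,W)=\min_{a\in W}d(i,a)$. The cost of $W$ to a group $S\subseteq V$ is $\SC_S(W)=\sum_{i\in S}d(i,W)$, and we write $\SC_S(o)$ for $\SC_S(\{o\})$.

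\paragraph{Preference Profiles.}
Each voter $i$ reports a linear order $\succ_i$ on $C$, whose first element is $\tp(i)$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. The metric is \emph{consistent} with the profile if $a\succ_i b$ implies $d(i,a)\le d(i,b)$. All metrics below are consistent with the profile at hand.

\paragraph{Committee Rules and Core Distortion.}
A \emph{committee rule} maps a profile and a size $k$ to a nonempty, possibly random, set $W$ of at most $k$ candidates. Adding winners never increases a cost, so any unused seats may be filled arbitrarily. Throughout, we write
\[
q=\frac{n}{k+1}.
\]

\begin{definition}
Fix $k$. The \emph{core distortion} of a rule is the least $\rho$ such that
\[
\E[\SC_S(W)]\le\rho\cdot\SC_S(o)
\]
for every profile, every consistent metric, every $o\in C$, and every $S\subseteq V$ with $|S|\ge n/k$. For $1<\gamma\le k+1$, the \emph{$\gamma$-core distortion} is defined in the same way, using the groups with $|S|\ge\gamma q$.
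\end{definition}

Core distortion is the case $\gamma=1+1/k$. For a randomized rule, the metric and the group are fixed before the committee is drawn.

\paragraph{Quantiles.}
Once a group $S$ and a candidate $o$ are fixed, we write $u=|S|$ and $x_v=d(v,o)$ for $v\in V$. We list the members of $S$ in nondecreasing order of $x_v$. For real $t\in[0,u)$, let $x[t]$ be the value of $x_v$ for the member in position $\floor{t}+1$. Then $x[\cdot]$ is nondecreasing and $\int_0^u x[t]\,dt=\SC_S(o)$, so
\begin{equation}\label{eq:markov}
(u-t)\,x[t]\le\SC_S(o).
\end{equation}
We also need a version of this inequality for several quantiles, proved in Appendix~\ref{app:quantile}.

\begin{lemma}\label{lem:quantile}
Let $t_1,\dots,t_\ell\in[0,u)$ and $w_1,\dots,w_\ell,B\ge0$. Suppose that $\sum_{j:\,t_j\ge t}w_j\le B(u-t)$ for each $t\in\{t_1,\dots,t_\ell\}$. Then $\sum_j w_j\,x[t_j]\le B\cdot\SC_S(o)$.
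\end{lemma}

\section{Ranking-Districting Lemma}\label{sec:lemma}

\begin{definition}
A \emph{districting} consists of a set $A\subseteq C$ of \emph{representatives} and a partition of $V$ into \emph{districts} $(D_a)_{a\in A}$. For $v\in D_a$ we write $\rep(v)=a$.
\end{definition}

As in~\cite{GHS}, we judge a candidate by comparing it, in one voter's ranking, with the top choices of other voters.

\begin{lemma}[\textsc{Ranking-Districting Lemma}]\label{lem:rd}
For every profile and every integer $1\le s\le n$, one can compute in polynomial time a districting in which all districts have size at least $s$ and the following holds. Every set $T$ of $s$ voters contains a voter $i$ such that
\begin{enumerate}[label=(\alph*)]
\item $\rep(i)\succeq_i\tp(j)$ for some $j\in T$, and
\item every $v\in V$ satisfies $\rep(v)\succeq_v\rep(i)$, or $\rep(v)\succeq_v\tp(j)$ for some $j\in T$.
\end{enumerate}
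\end{lemma}

\begin{proof}
We maintain the set $R$ of unassigned voters, initially $V$, and the set $A$ of representatives, initially empty. Say that $v\in R$ \emph{accepts} a candidate $a$ if fewer than $s$ voters $j\in R$ have $\tp(j)\succ_v a$. A voter who accepts $a$ also accepts every candidate that she prefers to $a$. While $|R|\ge s$, we perform one of two steps.
\begin{itemize}
\item \emph{Join.} If some $v\in R$ accepts a member of $A$, assign $v$ to her favorite member of $A$.
\item \emph{Open.} Otherwise, add to $A$ a candidate accepted by at least $s$ voters of $R$, and assign those voters to it.
\end{itemize}
When $|R|<s$, we assign each remaining voter to her favorite member of $A$.

An opening step is always possible. Indeed, let $v\in R$ sort the voters $j\in R$ by her preference for $\tp(j)$. She accepts the top choices of the first $s$ of them. So there are at least $s|R|$ pairs $(v,j)\in R\times R$ in which $v$ accepts $\tp(j)$, and some $j$ appears in at least $s$ of these pairs. The candidate that is added is new, because no voter of $R$ accepts a member of $A$ at that moment. Since $s\le n$, at least one district is opened. Each step assigns a voter, so the procedure runs in polynomial time, and all districts have size at least $s$.

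We use two facts about the procedure. First, a voter who is assigned inside the loop accepts her representative at the start of that step. Second, every voter weakly prefers her representative to all candidates that are in $A$ when she is assigned. This is immediate unless she is assigned in an opening step, and in that case she accepts the new representative but none of the old ones.

Now fix $T$ with $|T|=s$. The loop cannot end while $T\subseteq R$. Consider the first step that assigns a member of $T$, and let $i$ be such a member. A voter $v$ who is assigned in this step or earlier accepts $\rep(v)$ at a time when $T\subseteq R$. Hence not all $j\in T$ have $\tp(j)\succ_v\rep(v)$. This proves (a), and it proves (b) for these voters. A voter $v$ who is assigned later finds $\rep(i)$ already in $A$, so $\rep(v)\succeq_v\rep(i)$.
\end{proof}

For real $0<\tau<n$, we call the output for $s=\floor{\tau}+1$ the \emph{$\tau$-districting}, with all ties broken in a fixed way. Its districts have more than $\tau$ voters each.

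\begin{corollary}\label{cor:metric}
Take the $\tau$-districting, a group $S$ with $u>\tau$, and a candidate $o$, and let $\xi=x[\tau]$. Then some representative $a^*$ has $d(o,a^*)\le4\xi$, and
\[
d(v,\rep(v))\le x_v+4\xi\qquad\text{for every }v\in V.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:rd} to the set $T$ of the first $\floor{\tau}+1$ members of $S$, and let $a^*=\rep(i)$. Each $j\in T$ has $d(o,\tp(j))\le x_j+d(j,\tp(j))\le 2x_j\le2\xi$. By (a), $d(i,a^*)\le x_i+2\xi$, and so $d(o,a^*)\le4\xi$. By (b), every voter weakly prefers her representative to some candidate within distance $4\xi$ of $o$.
\end{proof}

\subsection{Districts and Matchings}

The $q$-districting has at most $k$ representatives, so the simplest rule elects all of them. We analyze it as a baseline, using a committee version of the domination graph of~\cite{GHS}.

\begin{proposition}\label{prop:baseline}
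For every $k$ and $1<\gamma\le k+1$, electing the representatives of the $q$-districting has $\gamma$-core distortion at most $3+4/(\gamma-1)$. In particular, its core distortion is at most $4k+3$.
\end{proposition}

\begin{proof}
Fix $o$ and $S$ with $u\ge\gamma q$. Form a bipartite graph on two copies of $S$, with an edge $(i,j)$ when $\rep(i)\succeq_i\tp(j)$. If there is no edge between $X$ on the left and $Y$ on the right, then Lemma~\ref{lem:rd}(a) gives $|X\cap Y|\le q$, and so $|X|+|Y|\le u+q$. By K\H{o}nig's theorem, there is a matching of size at least $u-q$.

A voter $i$ who is matched to $j$ has $d(i,W)\le d(i,\tp(j))\le x_i+2x_j$. An unmatched voter has $d(i,W)\le x_i+4x[q]$ by Corollary~\ref{cor:metric}. Therefore $\SC_S(W)\le3\SC_S(o)+4q\,x[q]$, and \eqref{eq:markov} completes the proof.
\end{proof}

This bound is about twice too large. Picture a group in which almost $q$ voters sit at $o$, and the few others are at distance $1$ from $o$. The $q$-districting only promises a winner within distance $4$ of $o$, whereas the optimal bound needs distance $2$. With smaller districts, the voters at $o$ receive a representative at their location. If we later remove it, then a member of the group who belongs to another district has a representative within distance $2$ of $o$. The rules below build on this observation.

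\section{The Core Distortion of Deterministic Committee Rules}\label{sec:det}

\begin{definition}[Rule \runoff]
Compute the $\tau$-districting for $\tau=n/(k+5)$. While there are more than $k$ districts, dissolve a smallest one: discard its representative, and move each of its voters to the district of her favorite remaining representative. Return the representatives that remain.
\end{definition}

\begin{theorem}\label{thm:runoff}
For every $k\ge1$, \runoff{} has core distortion at most $\max\{2k+1,17\}$.
\end{theorem}

\begin{proof}
Fix $o$ and $S$ with $u\ge n/k$. There are at most $k+4$ districts initially, so the number $r$ of rounds is at most $4$. Let $D_j$ be the set of voters in the district dissolved in round $j$, at the time it is dissolved. Since it is a smallest district,
\begin{equation}\label{eq:sizes}
\tau<|D_j|\le q\quad\text{for all }j,\qquad\text{and}\qquad |D_j|\le\frac{n}{k+2}\quad\text{for }j<r.
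\end{equation}
Let $\mu_j\ge0$ be the largest integer such that the first $\mu_j$ members of $S$ all belong to $D_j$. Then $\mu_j\le|D_j|<u$.

\emph{The cost of each round.} Let $L_0=4x[\tau]$ and $L_j=L_{j-1}+2x[\mu_j]$. We claim that after round $j$, every voter $v$ is within $x_v+L_j$ of her current representative. For $j=0$ this is Corollary~\ref{cor:metric}. In round $j$, the member of $S$ in position $\mu_j+1$ is outside $D_j$, so her representative survives. By induction, this representative is within $x[\mu_j]+L_{j-1}$ of her, and hence within $L_j$ of $o$. Each $v\in D_j$ moves to a representative that is at least as close to $v$ as this one, and the other voters do not move. This proves the claim.

At most $q$ voters move in the last round. Consequently,
\begin{equation}\label{eq:runoff}
\SC_S(W)-\SC_S(o)\le 4u\,x[\tau]+\sum_{j<r}2u\,x[\mu_j]+2q\,x[\mu_r],
\end{equation}
where only the first term is present if $r=0$.

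\emph{A large set of voters cannot be moved often.} For $t\ge0$, let $h(t)$ be the number of rounds $j$ with $\mu_j\ge t$. Suppose that $j<j'$ are two such rounds. At the start of round $j$, the district that will be dissolved in round $j'$ has at least $|D_j|$ voters, and contains none of the first $\lceil t\rceil$ members of $S$. By round $j'$ it has gained all of them and lost nobody. Hence $|D_{j'}|\ge|D_j|+t$. With \eqref{eq:sizes}, this gives
\begin{equation}\label{eq:moves}
(h(t)-1)\,t\le q-\tau=\frac{4n}{(k+1)(k+5)}\le\frac{n}{2k}\le\frac u2 .
\end{equation}

\emph{Adding up.} We apply Lemma~\ref{lem:quantile} to \eqref{eq:runoff} with $B=\max\{2k,16\}$. Let $t\in\{\tau,\mu_1,\dots,\mu_r\}$, and let $w$ be the sum of the coefficients of the terms in \eqref{eq:runoff} whose argument is at least $t$. We check that $w\le B(u-t)$ in three cases.
\begin{enumerate}
\item Suppose that $h=h(t)\ge2$. Then $w\le(4+2h)u$, and \eqref{eq:moves} gives $u-t\ge u\bigl(1-\frac1{2(h-1)}\bigr)$. For $h=2,3,4$, the ratio $w/(u-t)$ is at most $16$, $40/3$, and $72/5$, respectively.
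\item Suppose that $h(t)\le1$ and $t\le\tau$. Then $w\le6u$ and $u-t\ge 5u/(k+5)$. So $w/(u-t)\le6(k+5)/5$, which is less than $16$ for $k\le8$ and less than $2k$ for $k\ge8$.
\item Otherwise, $t=\mu_j>\tau$ and only round $j$ contributes to $w$. If $j<r$, then $w=2u$ and $t\le n/(k+2)\le uk/(k+2)$, so $w/(u-t)\le k+2\le B$. If $j=r$, then $w=2q$ and $u-t\ge n/k-q=q/k$, so $w/(u-t)\le2k$.
\end{enumerate}
We conclude that $\SC_S(W)\le(1+B)\SC_S(o)$.
\end{proof}

The matching lower bound extends the two-candidate example of~\cite{ABEPS}.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and $1<\gamma\le k+1$, every deterministic rule has $\gamma$-core distortion at least $(\gamma+1)/(\gamma-1)$. In particular, its core distortion is at least $2k+1$.
\end{theorem}

\begin{proof}
Let $q$ be a large integer. Take $k+1$ candidates, each ranked first by $q$ voters, and complete the rankings arbitrarily. The rule omits some candidate $o$. On the real line, place $o$ and its $q$ supporters at $0$, all other voters at $1$, and all other candidates at $2$. This metric is consistent with the profile.

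Let $S$ consist of the supporters of $o$ and enough other voters to have size $u=\lceil\gamma q\rceil$. Then $\SC_S(o)=u-q$ and $\SC_S(W)=u+q$. The ratio tends to $(\gamma+1)/(\gamma-1)$ as $q\to\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
For every $k\ge8$, the optimal core distortion of deterministic rules is exactly $2k+1$, and \runoff{} attains it in polynomial time.
\end{corollary}

The same formula holds for $k=1$ by~\cite{GHS}. In that case, an algorithm that knows the metric achieves the ratio $1$, a saving of $2$. The next example shows that it saves no more than this in the range of Corollary~\ref{cor:main}. Related lower bounds for known metrics appear in~\cite{LLSWW,KKK,KP24}.

\begin{proposition}\label{prop:cardinal}
For every $k$, there is an instance in which every committee $W$ of size at most $k$ has $\SC_S(W)\ge(2k-1)\SC_S(o)>0$ for some group $S$ of size $n/k$ and some candidate $o$.
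\end{proposition}

\begin{proof}
Take a star with $k+1$ edges of length $1$. Place one candidate and $k-1$ voters at each leaf, and one voter at the center, so that $n=k^2$. Let $o$ be an omitted candidate, and let $S$ consist of the voters at $o$ and the voter at the center. Then $|S|=k$, $\SC_S(o)=1$, and $\SC_S(W)=2k-1$.
\end{proof}

\subsection{Groups of Other Sizes}\label{sec:pruning}

We now match Theorem~\ref{thm:lower} on a range of $\gamma$ that does not shrink with $k$. For this we use districts that are smaller than $q$ by a constant factor, so the number of representatives to remove may be linear in $k$. The analysis of \runoff{} pays for each round, and we can no longer afford that. Instead, we remove all the surplus representatives at once.

We set this up with two parameters, so that it can be reused in Section~\ref{sec:rand}. Fix a quota $0<Q\le n$ and an integer $\beta\ge2$, and take the $\tau$-districting $(D_a)_{a\in A}$ for
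\[
\tau=\frac{2\beta}{2\beta+1}\,Q .
\]
The \emph{deficit} of $a\in A$ is $\delta_a=Q-|D_a|$. It is less than $Q/(2\beta+1)$, and it may be negative. Let $\delta_a^+=\max\{\delta_a,0\}$.

\begin{definition}
For $\Omega\subseteq A$ and $a\in\Omega$, let
\[
P_a(\Omega)=\{v\in V:\ \rep(v)\in\Omega\setminus\{a\},\ \text{and } a\succ_v b\text{ for all }b\in A\setminus\Omega\}.
\]
The set $\Omega$ is \emph{removable} if $|P_a(\Omega)|\le\beta\delta_a$ for every $a\in\Omega$.
\end{definition}

In words, $P_a(\Omega)$ contains the voters from other removed districts who prefer $a$ to every representative that is kept. Members of a removable set have nonnegative deficit, and every singleton with nonnegative deficit is removable. If $a\in\Omega'\subseteq\Omega$, then $P_a(\Omega')\subseteq P_a(\Omega)$, so subsets of removable sets are removable.

The first lemma shows that, however large a removable set is, only one of its members can do serious harm to a given group.

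\begin{lemma}\label{lem:cost}
Fix $o$ and $S$ with $u\ge Q$. Let $\xi=x[\tau]$, and let $a^*$ be the representative from Corollary~\ref{cor:metric}. Let $\Omega\ne A$ be a removable set with $|D_a|<u$ for all $a\in\Omega$, and let $W=A\setminus\Omega$. Then
\[
\SC_S(W)-\SC_S(o)\le
\begin{cases}
6u\xi&\text{if }a^*\notin\Omega,\\
6u\xi+2\min\{u,\ |D_{a^*}|+\beta\delta_{a^*}\}\cdot x[\,|D_{a^*}|\,]&\text{if }a^*\in\Omega.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\Delta=d(o,W)$. Every voter has $d(v,W)\le x_v+\Delta$, so we are done if $\Delta\le6\xi$. Assume that $\Delta>6\xi$. Then $a^*\in\Omega$, since $d(o,a^*)\le4\xi$. By Corollary~\ref{cor:metric},
\begin{equation}\label{eq:rep}
d(o,\rep(v))\le2x_v+4\xi\qquad\text{for all }v\in V.
\end{equation}
Let $T$ consist of the first $\floor{\tau}+1$ members of $S$. Each $v\in T$ has $x_v\le\xi$, and so $\rep(v)\in\Omega$ by \eqref{eq:rep}.

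We claim that every representative $b\ne a^*$ has $d(o,b)\ge\Delta-2\xi$. Suppose not. Then $b\in\Omega$, and both $a^*$ and $b$ are at distance less than $\Delta-2\xi$ from $o$. Each $v\in T$ is at distance less than $\Delta-\xi$ from both of them, and at least $\Delta-\xi$ from $W$. So she ranks both above all of $W$. Her representative lies in $\Omega$ and differs from at least one of the two. Hence $T\subseteq P_{a^*}(\Omega)\cup P_b(\Omega)$, and
\[
\tau<|T|\le\beta(\delta_{a^*}+\delta_b)<\frac{2\beta Q}{2\beta+1}=\tau ,
\]
a contradiction.

Among the first $|D_{a^*}|+1$ members of $S$, there is a voter $v\notin D_{a^*}$. Applying the claim and \eqref{eq:rep} to $\rep(v)$, we obtain
\[
\Delta\le 2x[\,|D_{a^*}|\,]+6\xi .
\]

We use the bound $d(v,W)\le x_v+\Delta$ only for the members of $S$ in $D_{a^*}\cup P_{a^*}(\Omega)$. There are at most $\min\{u,|D_{a^*}|+\beta\delta_{a^*}\}$ of them. Any other voter $v$ either keeps her representative or prefers some member of $W$ to $a^*$. In both cases $d(v,W)\le x_v+4\xi$. Summing over $S$ proves the lemma.
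\end{proof}

The second lemma produces large removable sets by sampling and alteration.

\begin{lemma}\label{lem:sample}
Let $0<\lambda\le2/Q$, and let $\Omega_0$ contain each $a\in A$ independently with probability $p_a=\lambda\delta_a^+$. Define
\[
\Omega_1=\{a\in\Omega_0:|P_a(\Omega_0)|\le\beta\delta_a\}
\qquad\text{and}\qquad
\Phi=\sum_{a\in\Omega_0}\Bigl(1-\frac{|P_a(\Omega_0)|}{\beta\delta_a}\Bigr).
\]
Then $\Omega_1$ is removable, $\Phi\le|\Omega_1|$, and
\[
\E[\Phi]\ge\Bigl(1-\frac{2(2\beta+1)}{\beta(2\beta-1)}\Bigr)\sum_{a\in A}p_a .
\]
\end{lemma}

\begin{proof}
The set $\Omega_1$ is removable because $P_a(\Omega_1)\subseteq P_a(\Omega_0)$. Each term of $\Phi$ is at most $1$, and the terms with $a\notin\Omega_1$ are negative. So $\Phi\le|\Omega_1|$.

All the probabilities $p_a$ are less than $p=2/(2\beta+1)$. Fix a voter $v$, and let $a$ be in position $h$ of her ranking of $A\setminus\{\rep(v)\}$. The event that $a\in\Omega_0$ and $v\in P_a(\Omega_0)$ occurs exactly when $\Omega_0$ contains $\rep(v)$, $a$, and the $h-1$ representatives before $a$ in this ranking. Its probability is at most $p_{\rep(v)}\,p_a\,p^{h-1}$. If $\delta_a>0$, then $p_a/(\beta\delta_a)=\lambda/\beta$. Summing over $h$ and $v$ gives
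\[
\E\Bigl[\sum_{a\in\Omega_0}\frac{|P_a(\Omega_0)|}{\beta\delta_a}\Bigr]
\le\frac{\lambda}{\beta(1-p)}\sum_{v\in V}p_{\rep(v)}
\le\frac{\lambda Q}{\beta(1-p)}\sum_{a\in A}p_a .
\]
The last step holds because $p_a>0$ implies $|D_a|<Q$. The lemma now follows from $\lambda Q\le2$ and $1/(1-p)=(2\beta+1)/(2\beta-1)$.
\end{proof}

\begin{definition}[Rule \pruning]
Take $Q=q$ and $\beta=5$, so that $\tau=10q/11$. If $|A|\le k$, return $A$. Otherwise, find a removable set $\Omega$ of size $|A|-k$ and return $A\setminus\Omega$.
\end{definition}

\begin{theorem}\label{thm:pruning}
\pruning{} is well defined and can be implemented in deterministic polynomial time. For every $k\ge1$ and $1<\gamma\le k+1$, its $\gamma$-core distortion is at most $\max\{(\gamma+1)/(\gamma-1),\,71\}$.
\end{theorem}

\begin{proof}
We first find $\Omega$. Let $r=|A|-k\ge1$. The deficits sum to $|A|q-n=(r-1)q$. If $r=1$, some representative has nonnegative deficit and forms a removable singleton. If $r\ge2$, Lemma~\ref{lem:sample} with $\lambda=2/q$ gives
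\[
\E[\Phi]\ge\frac{23}{45}\cdot2(r-1)>r-1 .
\]
By the description of the events in the proof of that lemma, $\Phi$ is a multilinear polynomial in the indicators of $\Omega_0$, with at most $(n+1)|A|$ monomials. So the method of conditional expectations finds an outcome with $\Phi>r-1$ in polynomial time. For this outcome $|\Omega_1|\ge r$, and any $r$ members of $\Omega_1$ form a removable set.

Now fix $o$ and $S$ with $u\ge\gamma q$, and let $B=\max\{2q/(u-q),\,70\}$. Removed districts have size at most $q<u$, so Lemma~\ref{lem:cost} applies (with $\Omega=\emptyset$ if $|A|\le k$). It bounds $\SC_S(W)-\SC_S(o)$ by $6u\,x[\tau]$, plus possibly a term $w\,x[q-\delta]$ in which
\[
\delta\ge0,\qquad q-\delta>\tau,\qquad w=2\min\{u,\ q+4\delta\}.
\]
We check the conditions of Lemma~\ref{lem:quantile}. At $t=q-\delta$,
\[
w\le2q+8\delta\le B(u-q)+B\delta=B(u-t).
\]
At $t=\tau$, the total coefficient is at most $8u$, and
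\[
B(u-\tau)=\tfrac18B(u-q)+\tfrac78B(u-q)+\tfrac1{11}Bq\ \ge\ 8(u-q)+\tfrac74q+\tfrac{70}{11}q\ \ge\ 8u .
\]
Hence $\SC_S(W)\le(1+B)\SC_S(o)$. Finally, $1+2q/(u-q)\le(\gamma+1)/(\gamma-1)$.
\end{proof}

\begin{corollary}
For every $k\ge1$ and $1<\gamma\le36/35$, the optimal $\gamma$-core distortion of deterministic rules is exactly $(\gamma+1)/(\gamma-1)$. One rule attains it for all these values of $\gamma$ simultaneously.
\end{corollary}

\section{The Core Distortion of Randomized Committee Rules}\label{sec:rand}

In the example of Theorem~\ref{thm:lower}, one of $k+1$ blocs must go without a seat, and a lottery can spread this risk among them. In general this needs care. If a group of $n/k$ voters sits at a candidate, then any finite guarantee requires a winner at that location with probability $1$. For instance, electing the top choices of $k\ge2$ independent random voters has infinite core distortion. We therefore randomize only over removable sets, and make the risk to each district proportional to its deficit.

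\subsection{Randomized \lottery{} Rule}

\begin{definition}[Rule \lottery]
Use the setup of Section~\ref{sec:pruning} with $Q=n/k$ and $\beta=9$, so that $\tau=18Q/19$. Let $r=|A|-k$. If $r\le0$, return $A$. Otherwise, let $\lambda=2r/\sum_a\delta_a^+$, and repeat the sampling of Lemma~\ref{lem:sample} independently until $|\Omega_1|\ge r$. Let $\Omega$ consist of any $r$ members of $\Omega_1$, and return $A\setminus\Omega$.
\end{definition}

The deficits sum to $|A|Q-n=rQ$, so $\lambda\le2/Q$, as Lemma~\ref{lem:sample} requires.

\begin{lemma}\label{lem:marginal}
If $r\ge1$, then each trial of \lottery{} succeeds with probability at least $1/4$, and $\Pr[a\in\Omega]\le8\delta_a^+/Q$ for every $a\in A$.
\end{lemma}

\begin{proof}
Consider one trial. The size $X=|\Omega_0|$ has mean $2r$ and variance at most $2r$. Lemma~\ref{lem:sample} gives $\E[\Phi]\ge(1-\frac{38}{153})\cdot 2r\ge3r/2$. Let $F$ be the event that $\Phi>r-1$; on this event the trial succeeds. By $\Phi\le X$ and the Cauchy--Schwarz inequality,
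\[
\frac r2+1\le\E[\Phi-r+1]\le\E[(X-r+1)\mathbf 1_F]\le\sqrt{\bigl((r+1)^2+2r\bigr)\Pr[F]}\le(r+2)\sqrt{\Pr[F]} .
\]
So $\Pr[F]\ge1/4$. The final trial is distributed as a single trial conditioned on success. Hence $\Pr[a\in\Omega]\le4p_a\le8\delta_a^+/Q$.
\end{proof}

\begin{theorem}\label{thm:lottery}
For every $k\ge1$, \lottery{} runs in expected polynomial time and has core distortion at most $131$.
\end{theorem}

\begin{proof}
The expected number of trials is at most $4$. Fix $o$ and $S$ with $u\ge Q$. Only representatives with positive deficit are ever removed, so Lemma~\ref{lem:cost} applies to every outcome (with $\Omega=\emptyset$ if $r\le0$). The representative $a^*$ does not depend on the outcome.

Since $u-\tau\ge u/19$, inequality \eqref{eq:markov} gives $6u\xi\le114\SC_S(o)$. The second term in Lemma~\ref{lem:cost} can appear only if $r\ge1$ and $\delta=\delta_{a^*}$ is positive. In that case, Lemma~\ref{lem:marginal} bounds its expectation by
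\[
\frac{8\delta}{Q}\cdot2u\,x[Q-\delta]\le16\,(u-Q+\delta)\,x[Q-\delta]\le16\SC_S(o).
\]
The first inequality uses $u-Q+\delta-u\delta/Q=(u-Q)(1-\delta/Q)\ge0$, and the second is \eqref{eq:markov}. Altogether, $\E[\SC_S(W)]\le(1+114+16)\SC_S(o)$.
\end{proof}

\subsection{Lower Bound}

\begin{proposition}\label{prop:randlower}
For every $k\ge1$, every randomized rule has core distortion at least $3-2/(k+1)$.
\end{proposition}

\begin{proof}
Use the profile from Theorem~\ref{thm:lower} with $q=k$. Some candidate $o$ is omitted with probability at least $1/(k+1)$. Take the metric and the group defined there for $o$, with $u=k+1=n/k$. Then $\SC_S(o)=1$, while $\SC_S(W)$ is $1$ if $o\in W$ and $2k+1$ otherwise. So $\E[\SC_S(W)]\ge1+2k/(k+1)$.
\end{proof}

\section{Other Related Work}\label{sec:related}

For a single winner, Kizilkaya and Kempe~\cite{KK} gave a simple veto procedure with distortion $3$. The optimal randomized distortion is now known to lie between $2.1126$~\cite{CR} and $2.125$~\cite{CFHRWY}; see also~\cite{CRWW,Shah}. Other work on the distortion of committees measures the cost of the whole electorate. Goel, Hulett, and Krishnaswamy~\cite{GHK} let each voter pay the sum of her distances to the winners. Caragiannis, Shah, and Voudouris~\cite{CSV} include the nearest-winner cost that we use, for which the distortion against the best committee is unbounded when $k\ge3$. Peters~\cite{Peters} compares a committee with the best single candidate.

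Chen, Fain, Lyu, and Munagala~\cite{CFLM} introduced a different relaxation of the core, in which every member of a deviating group must gain by a given factor. From rankings, the best such factor is $2+\sqrt5$, with the lower bound in~\cite{KKK} and the upper bound due to Kellerhals and Peters~\cite{KP25}. Proposition~\ref{prop:baseline} uses only estimates of the kind found in this literature, which is why we treat it as a baseline. Ebadian and Micha~\cite{EM} study core guarantees for randomly drawn panels when the metric is known. Micha and Kizilkaya~\cite{MK} take an axiomatic approach to coalitions that are almost, but not fully, cohesive.

Several of our steps have precedents. The counting argument that opens a district resembles the greedy Monroe algorithm of Skowron, Faliszewski, and Slinko~\cite{SFS}, and acceptance sets that grow over time appear in the expanding approvals rule of Aziz and Lee~\cite{AL}. Looking at the first member of a group to be served is a standard argument from~\cite{CFLM}. The second phase of \runoff{} is the elimination step of the single transferable vote, whose single-winner distortion was studied by Skowron and Elkind~\cite{SE}. Forming clusters of nearly unit weight and closing some of them at random is familiar from rounding algorithms for $k$-median~\cite{CL}, which rely on knowing the distances.

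\section{Discussion}\label{sec:disc}

The optimal distortion $3$ for one winner is the first value of the formula $2k+1$, which we have shown to give the optimal deterministic core distortion for all $k\ge8$. The most immediate question is whether the formula also holds for $2\le k\le7$. Our argument spends a constant number of triangle inequalities on forming and dissolving districts, and for small $k$ there is no room to pay for them. For the same reason, we do not know the full range of $\gamma$ on which $(\gamma+1)/(\gamma-1)$ is attainable. A common strengthening of the Ranking-Matching and Ranking-Districting Lemmas might settle both questions.

For randomized rules, the optimal core distortion lies between $3-2/(k+1)$ and $131$, and it would be interesting to find its limiting behavior as $k$ grows. One can also ask how our bounds improve for the $\alpha$-decisive voters studied in~\cite{GHS}. Finally, all our guarantees compare the committee with one alternative candidate. Optimal bounds for groups that are entitled to several seats, in the sense of~\cite{KKK}, remain open.

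\appendix
\section{Proof of Lemma~\ref{lem:quantile}}\label{app:quantile}

\begin{proof}
Fix $y\ge0$, and let $N(y)$ be the number of members $v\in S$ with $x_v>y$. This equals the length of the set $\{t\in[0,u):x[t]>y\}$. We claim that
\[
\sum_{j:\,x[t_j]>y}w_j\le B\cdot N(y).
\]
This is clear if the sum is empty. Otherwise, let $t$ be the smallest $t_j$ with $x[t_j]>y$. By assumption, the sum is at most $B(u-t)$, and $N(y)\ge u-t$ because $x[\cdot]$ is nondecreasing. This proves the claim. Integrating it over $y\ge0$ gives $\sum_jw_j\,x[t_j]\le B\sum_{v\in S}x_v$.
\end{proof}

\end{document}
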